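\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep,topsep=2pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\head}{head}
\DeclareMathOperator{\tail}{tail}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Learning to Price in Competitive Markets with Unknown Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated price competition among $N$ sellers over $T$ rounds. Prices are public and sales are private. At prices $p$, the expected demand of seller $i$ is $\psi_i(\gamma_i\cdot p-p_i)$. The weights $\gamma_i$ and the link $\psi_i$ are unknown, and $\psi_i$ is log-concave or, more generally, $s$-concave with $s>-1$. Regret is measured against the best response to the rivals' prices in each round. The best known bound for this model is $\widetilde O(T^{5/7})$, and it requires best responses to form a contraction. We determine the optimal exponent both with and without that requirement. In \emph{contractive markets}, the minimax regret is $\Theta(\sqrt T)$, with no logarithmic factor and no dependence on $N$. In \emph{general markets}, where equilibria need not be unique and best responses may cycle, we give a decentralized algorithm with regret $\widetilde O(N^{2/5}T^{3/5}+N\sqrt T)$. We also prove a matching lower bound of $\widetilde\Omega(T^{3/5})$. It holds for a constant number of sellers with log-concave links, even if they pool all their data.
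\end{abstract}

\section{Introduction}

Sellers on online marketplaces increasingly leave their prices to learning algorithms. A seller can look up the prices of her rivals, but she sees only her own sales and does not know how demand reacts to prices. The rivals are in the same position, so the price she is trying to learn moves whenever they learn something. How much revenue must the sellers lose before each of them is pricing well against the others?

We consider the semiparametric model of Bracale, Banerjee, Shi and Sun~\cite{BBSSa}, in which demand is an unknown shape-constrained function of an unknown linear index of prices. They obtain regret $\widetilde O(T^{5/7})$ and convergence to the Nash prices at rate $\widetilde O(T^{-1/7})$, assuming that the best-response map is a contraction. This leaves the optimal regret undetermined. It also leaves open what can be learned without contraction, an assumption that restricts how strongly the products interact.

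Our starting point is an idea used by Badanidiyuru, Feng and Guruganesh~\cite{BFG} for contextual first price auctions. If the noise distribution $F$ is log-concave, then $\varphi(x)=x+F(x)/F'(x)$ has a Lipschitz inverse. The optimal bid therefore depends on the unknown linear index through one Lipschitz function of one variable, and errors in the bid cost only their square. A learner can then act greedily, refitting the function and the linear weights together between episodes. The same $\varphi$ governs price competition, with the rivals' prices as the context. The new difficulty is that this context is chosen simultaneously by other learners.

\paragraph{Main Contributions.}
Section~\ref{sec:prelim} transfers this structure to best responses, allowing price constraints to bind.

For \emph{contractive markets}, we give an episodic algorithm with regret $O(\sqrt T)$ whose prices converge at rate $O(t^{-1/4})$ (Theorem~\ref{thm:contract}). Both rates are optimal (Proposition~\ref{prop:lower}), and the constants do not depend on $N$.

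Our main results concern \emph{general markets}. We prove a regret bound of $\widetilde O(N^{2/5}T^{3/5}+N\sqrt T)$ with no contraction, monotonicity or uniqueness assumption (Theorem~\ref{thm:general}). The sellers fit all the links and weights of the best-response maps from public prices and play a fixed point of the fitted model. Each tests that prediction against her private sales. This algorithm is not computationally efficient. For substitutes with log-concave links, a variant has the same exponent and takes $O(N)$ time per seller and round (Theorem~\ref{thm:subst}).

Finally, we show that the exponent $3/5$ is optimal (Theorem~\ref{thm:lower}). Since the sellers choose their own contexts, one might expect them to learn demand only near one equilibrium and pay $\widetilde O(\sqrt T)$. We construct markets of constant size in which locating an equilibrium is essentially as expensive as learning an entire demand curve.

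\paragraph{Related Work.}
The closest work is~\cite{BBSSa}. Regret of order $\sqrt T$, up to logarithms and factors of $N$, is known under stability conditions for linear demand~\cite{LSM} and for known links~\cite{BBSSb}. Local price experiments with nonlinear demand are analyzed, again under stability conditions, in~\cite{YLC}, where coordinated experiments give $\sqrt T$ regret, and in~\cite{LW}. The rate $t^{-1/4}$ is also known for strongly monotone games with bandit feedback~\cite{BLZZ}. Thus Theorem~\ref{thm:contract} has the exponent that these works suggest, and its gradient estimator is classical~\cite{Spall}. Its role is to close the gap in the model of~\cite{BBSSa} up to constants, including equilibria on the boundary. We know of no earlier regret bound for this model without a stability condition.

In contextual pricing by one seller, the Lipschitz property of $\varphi^{-1}$ appears in~\cite{JN}. The exponent $3/5$ arises for unknown twice differentiable demand with strongly unimodal revenue~\cite{WC,FHLXZ}. Lower bounds in that setting use external contexts to force the seller across the demand curve. They do not apply here, as Theorem~\ref{thm:contract} shows.

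Our general algorithm draws on halving~\cite{Lit}, on learning equilibria by hypothesis testing~\cite{FY}, and on public forecasts chosen by a fixed point~\cite{KF}. Our lower bound draws on the embedding of paths into Brouwer maps~\cite{HPV,CD}, on the simulation of gates by players~\cite{DGP}, and on the path-cutting argument of G\"o\"os and Rubinstein~\cite{GR}. What is new there is an embedding that stores the path in constantly many \emph{univariate} Lipschitz functions, losing only logarithmic factors in resolution.

\section{Preliminaries}\label{sec:prelim}

\subsection{Repeated Price Competition}
In round $t$, each seller $i\in[N]$ simultaneously posts a price $p_{i,t}$ in a publicly known interval $\cP_i=[a_i,b_i]$. Let $\cP=\prod_i\cP_i$. Her demand is
\[
y_{i,t}=\psi_i(\gamma_i\cdot p_t-p_{i,t})+\text{noise},\qquad \gamma_i\in\R^N,\quad \gamma_{ii}=0,
\]
and her expected revenue is $U_i(p)=p_i\psi_i(\gamma_i\cdot p-p_i)$. The entries of $\gamma_i$ may have either sign. The own-price coefficient has been absorbed into the unknown link.

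\paragraph{Feedback Model.}
After round $t$, seller $i$ observes $p_t$ and $y_{i,t}$. She has private randomness and no other means of communication. As in~\cite{BBSSa}, upper bounds assume that all sellers follow the stated algorithm.

\paragraph{Regret.}
Let $\ell_i(p)=\max_{v\in\cP_i}U_i(v,p_{-i})-U_i(p)$ be the \emph{loss} of seller $i$ at $p$. A profile is a Nash equilibrium exactly when all losses vanish.

\begin{definition}[Regret]
The regret of seller $i$ is $R_i(T)=\E\sum_{t=1}^T\ell_i(p_t)$.
\end{definition}

\subsection{Technical Assumptions}
Fix a known constant $B\ge1$. Conditions on $\psi_i$ are imposed on the range of its index.

\begin{assumption}\label{as:bounded}
For every $i$, we have $\cP_i\subseteq[0,B]$, $b_i-a_i\ge1/B$ and $\|\gamma_i\|_1\le B$. The link satisfies $0\le\psi_i\le B$ and $1/B\le\psi_i'\le B$, and $\psi_i'$ is $B$-Lipschitz. Given the past and the current prices, each noise term is centered and $B$-sub-Gaussian. Noise may be correlated across sellers.
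\end{assumption}

\begin{assumption}\label{as:shape}
The function $\varphi_i(u)=u+\psi_i(u)/\psi_i'(u)$ satisfies $\varphi_i(u)-\varphi_i(u')\ge c(u-u')$ for all $u\ge u'$, where $1/B\le c\le1$.
\end{assumption}

A log-concave link satisfies Assumption~\ref{as:shape} with $c=1$. In general the assumption is $s$-concavity with $s=c-1$, the shape constraint of~\cite{BBSSa}. We write $C$ for constants that depend only on $B$, unless stated otherwise, and set
\[
\mu=B^{-2},\qquad K=6B^3,\qquad \nu=2B^2 .
\]

\subsection{Optimal Clairvoyant Pricing Policy}
Let $m_i=\partial U_i/\partial p_i$ be the marginal revenue, and let $D_i(p,q)=|p_i-q_i|+\sum_j|\gamma_{ij}||p_j-q_j|$.

\begin{proposition}\label{prop:br}
Under Assumptions~\ref{as:bounded} and~\ref{as:shape}:
\begin{enumerate}[label=(\alph*)]
\item The best response is unique and has the form $\Gamma_i(p)=g_i(\gamma_i\cdot p)$, where $g_i$ is $B$-Lipschitz. If $\psi_i$ is log-concave, then $g_i$ is nondecreasing.
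\item $|m_i(p)-m_i(q)|\le K\min\{D_i(p,q),\|p-q\|_\infty\}$.
\item If $\Gamma_i(p)\ne p_i$, then $m_i(p)/(\Gamma_i(p)-p_i)\ge\mu$.
\item $\frac\mu2(\Gamma_i(p)-p_i)^2\le\ell_i(p)\le B^4m_i(p)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Drop the subscript and put $z=\gamma\cdot p$. The marginal revenue at own price $v$ is
\begin{equation}\label{eq:mr}
\psi(z-v)-v\psi'(z-v)=\psi'(z-v)\,[\varphi(z-v)-z].
\end{equation}
The bracket decreases in $v$ at rate at least $c$. So the maximizer $g(z)$ is unique, and it equals $z-\varphi^{-1}(z)$ when it is interior. At $v=g(z)$ the bracket is nonnegative if $g(z)>a$ and nonpositive if $g(z)<b$. This gives (c), and integrating (c) gives the lower bound in (d). Between $p_i$ and $g(z)$, the absolute value of~\eqref{eq:mr} is at most $B^2|m(p)|$. That interval has length at most $B^2|m(p)|$, which gives the upper bound.

For (a), suppose $g(z)<g(z')$, and put $u=z-g(z)$ and $u'=z'-g(z')$. The sign conditions give $\varphi(u')-\varphi(u)\ge z'-z$. If $z'\ge z$, then $u'\ge u$, so $g(z')-g(z)\le z'-z$. If $z'<z$, then $u'<u$ and $c(u-u')\le z-z'$. Hence $g(z')-g(z)\le(1/c-1)(z-z')$, which is impossible when $c=1$.

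For (b), the left side of~\eqref{eq:mr} changes by at most $3B^2D_i(p,q)$, and $D_i(p,q)\le2B\|p-q\|_\infty$.
\end{proof}

Both algorithms estimate marginal revenue in the same way. To \emph{probe} $q_i$ with radius $r\le1/(2B)$, seller $i$ draws a uniform sign $\xi$, posts
\[
p_i=\Proj_{[a_i+r,\,b_i-r]}(q_i)+r\xi,
\]
and records the statistic $X=\xi p_iy_i/r$. Note that $|p_i-q_i|\le2r$.

\begin{lemma}\label{lem:probe}
Condition on the history of all sellers before the round, and let $q\in\cP$ be determined by it. Then $X-\E X$ is $(\nu/r)$-sub-Gaussian. If $\|p-q\|_\infty\le2r$ surely in this round, then $|\E X-m_i(q)|\le2Kr$.
\end{lemma}

\begin{proof}
The variable $rX$ is the sum of a function of the signs bounded by $B^2$ and a conditionally centered $B^2$-sub-Gaussian term. This gives the first claim. Given the rivals' prices, which are independent of $\xi$, the mean of $X$ is a difference quotient of $U_i$. Apply the mean value theorem and Proposition~\ref{prop:br}(b).
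\end{proof}

\section{Contractive Markets}\label{sec:contract}

We first work under the stability condition of~\cite{BBSSa}.

\begin{assumption}\label{as:contract}
There is $L<1$ such that $\mathrm{Lip}(g_i)\|\gamma_i\|_1\le L$ for every $i$.
\end{assumption}

Then $\Gamma$ is a contraction in $\|\cdot\|_\infty$, so there is a unique equilibrium $p^*$.

\paragraph{Algorithm 1.}
Fix $\eps\in(0,1]$ and any $q^1\in\cP$. Episode $s$ has radius $r_s=e^{-\eps(s-1)}/(2B)$ and lasts $n_s=\lceil r_s^{-4}\rceil$ rounds. Seller $i$ acts as follows.
\begin{enumerate}
\item She probes $q_i^s$ with radius $r_s$ and keeps the sum $S$ of her statistics in this episode.
\item If $q_i^s=b_i$ and $S\ge r_s^{-3}$, or if $q_i^s=a_i$ and $S\le-r_s^{-3}$, she \emph{stops}. She then posts $q_i^s$ for the rest of the episode and leaves $S$ unchanged.
\item At the end of the episode she sets $q_i^{s+1}=\Proj_{\cP_i}\big(q_i^s+S/(Kn_s)\big)$.
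\end{enumerate}
Step 2 is needed because a probe costs order $r_s$, rather than $r_s^2$, when a price constraint binds.

\paragraph{Regret Analysis.}
The full proof of the following theorem is in Appendix~\ref{app:contract}.

\begin{theorem}\label{thm:contract}
Suppose Assumptions~\ref{as:bounded}, \ref{as:shape} and~\ref{as:contract} hold. There are $\eps_0,C>0$, depending only on $B$ and $L$, such that Algorithm 1 with $\eps\le\eps_0$ satisfies, for all $i$, $t$ and $T$,
\[
R_i(T)\le\frac{C\sqrt T}{\eps},\qquad \E(p_{i,t}-p_i^*)^2\le\frac{C}{\sqrt{\eps t}} .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
By Proposition~\ref{prop:br}, an exact gradient step moves each seller at least a constant fraction of the way to her best response. This contracts $\max_i\E|q_i^s-p_i^*|^k$ for a large constant $k$, so no union bound over sellers is needed. The error in episode $s$ is $O(r_s)$, and the episode costs $O(r_s^{-2})$.
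\end{proof}

\noindent\textbf{Remark.} The choice $\eps=\eps_0$ gives regret $O(\sqrt T)$. If $L$ is unknown, $\eps=1/\log T$ gives $O(\sqrt T\log T)$.

\section{General Markets}\label{sec:general}

\subsection{Learning without Contraction}
Without Assumption~\ref{as:contract}, moving toward best responses need not lead to an equilibrium. We use Proposition~\ref{prop:br}(a) in a different way: it says that there are few possible best-response maps.

\begin{lemma}\label{lem:cover}
For $r\le1/(2B)$ there is a finite set $\mathcal G_i$ of continuous maps $\cP\to\cP_i$, depending only on $r$, $B$ and $\cP$, that contains a map within $r$ of $\Gamma_i$ in the supremum norm and has $\log|\mathcal G_i|\le C(1/r+N\log(1/r))$.
\end{lemma}

\paragraph{Algorithm 2.}
Let $\iota=\log(2NT^3)$ and fix a radius $r$. All sellers maintain the same sets $\mathcal V_1,\dots,\mathcal V_N$, starting from $\mathcal V_i=\mathcal G_i$. Each episode has three steps.
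\begin{enumerate}
\item \emph{Predict.} Let $\widehat\Gamma_i(p)$ be the $\lceil|\mathcal V_i|/2\rceil$-th smallest of the values $f(p)$, $f\in\mathcal V_i$. The map $\widehat\Gamma:\cP\to\cP$ is continuous, so it has a fixed point by Brouwer's theorem. Let $q$ be the lexicographically smallest one.
\item \emph{Test.} Seller $i$ probes $q_i$ with radius $r$. Let $S$ be the sum of her first $n$ statistics in the episode. She stops probing as soon as
\begin{equation}\label{eq:test}
|S|>4Krn+(\nu/r)\sqrt{2n\iota}.
\end{equation}
For the rest of the episode she posts $b_i$ if $S>0$, and $a_i$ if $S<0$.
\item \emph{Update.} The episode ends with the first round in which $|p_i-q_i|>2r$ for some $i$. We say that the smallest such $i$ \emph{objects}. If $p_i>q_i$, everyone deletes from $\mathcal V_i$ all $f$ with $f(q)\le q_i$. If $p_i<q_i$, they delete all $f$ with $f(q)\ge q_i$. A deletion that would empty $\mathcal V_i$ is skipped.
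\end{enumerate}
Steps 1 and 3 use only public prices, and Step 2 uses only the seller's own sales.

\paragraph{Regret Analysis.}
The proofs for this section are in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:general}
Suppose Assumptions~\ref{as:bounded} and~\ref{as:shape} hold, and let
\[
r=\min\Big\{\tfrac1{2B},\ \max\big\{(N\iota/T)^{1/5},\,(N\iota)^{1/2}T^{-1/4}\big\}\Big\}.
\]
Then Algorithm 2 satisfies $R_i(T)\le C\big((N\iota)^{2/5}T^{3/5}+N\iota\sqrt T\big)$ for every $i$.
\end{theorem}

\begin{proof}[Proof Sketch]
A seller with marginal revenue $m$, where $|m|\gg r$, loses $O(m^2)$ per round. She detects the sign of $m$ within $O(\iota/(mr)^2)$ rounds. So a wrong prediction costs $O(\iota/r^2)$, however wrong it is, on top of $O(r^2)$ per round for probing. Each objection halves one of the sets $\mathcal V_i$. The regret is therefore $O\big(r^2T+\iota r^{-2}\sum_j\log|\mathcal G_j|\big)$.
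\end{proof}

\subsection{An Efficient Algorithm for Substitutes}
If all weights are nonnegative and all links are log-concave, then $\Gamma$ is monotone, and the sets $\mathcal V_i$ can be dispensed with. Start from $q=(a_1,\dots,a_N)$ and run the same test. When seller $i$ objects upward, increase $q_i$ by $2r$. After a downward objection, leave $q$ unchanged.

\begin{theorem}\label{thm:subst}
Suppose Assumption~\ref{as:bounded} holds, every $\psi_i$ is log-concave, and every $\gamma_{ij}\ge0$. With $r=\min\{1/(2B),(N\iota/T)^{1/5}\}$, this algorithm satisfies $R_i(T)\le C(N\iota)^{2/5}T^{3/5}$ for every $i$.
\end{theorem}

\section{Lower Bound}\label{sec:lower}

Our lower bounds apply to \emph{centralized} policies, which choose all prices, observe all demands, and know everything about the market except the links. The noise terms are independent standard Gaussians. The proofs are in Appendix~\ref{app:lower}.

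We first record that Theorem~\ref{thm:contract} is tight. This is a standard two-point argument, and the $\sqrt T$ barrier for a single seller is well known~\cite{BR}.

\begin{proposition}\label{prop:lower}
Let $B\ge4$. For every $T$ and every centralized policy, there is a market with log-concave links satisfying Assumptions~\ref{as:bounded} and~\ref{as:contract} in which $R_1(T)=\Omega(\sqrt T)$. There is also such a market in which $\E(p_{1,T}-p_1^*)^2=\Omega(T^{-1/2})$.
\end{proposition}

Without contraction, the exponent is strictly larger.

\begin{theorem}\label{thm:lower}
There are absolute constants $N_0,B_0,C$ such that the following holds for all $N\ge N_0$, $B\ge B_0$ and sufficiently large $T$. For every centralized policy, there is a market with log-concave links satisfying Assumption~\ref{as:bounded} in which
\[
\max_iR_i(T)\ge\frac{T^{3/5}}{(\log T)^C}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
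We store the edge counts of a random walk on a de Bruijn graph with $M$ vertices in a table. The table defines a planar vector field whose approximate fixed points all lie at the end of the walk. A constant number of sellers can evaluate this field, with each table entry written into a link as a bump of height $O(M^{-2})$. Cutting the walk in a random place changes each entry with probability $\widetilde O(1/M)$, so the cut is undetectable when $T\ll M^5$. Two different ways of cutting produce the same distribution of markets but disagree about the original end. Hence, for $M\approx T^{1/5}$, the policy misses the end in a constant fraction of rounds. In each such round some seller loses $\widetilde\Omega(M^{-2})$.
\end{proof}

\section{Future Work}
Our lower bound uses cross effects of both signs. For log-concave substitutes without contraction, we only know that the optimal exponent lies in $[1/2,3/5]$. We have not determined the smallest number of sellers for which it is $3/5$, nor the optimal dependence on $N$ in general markets. It would also be interesting to keep these rates while giving each seller an incentive to follow the algorithm.

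\newpage
\appendix

\section{Useful Technical Lemmas}

We call $Z$ $\sigma$-sub-Gaussian if $\E e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The following facts are standard.

\begin{lemma}\label{lem:mart}
Let $(X_t)$ be adapted with conditional means $\bar X_t$, and suppose $X_t-\bar X_t$ is conditionally $\sigma$-sub-Gaussian.
\begin{enumerate}[label=(\alph*)]
\item The sum $Z_n=\sum_{t\le n}(X_t-\bar X_t)$ satisfies $\PP(\pm Z_n\ge x)\le e^{-x^2/(2n\sigma^2)}$ for $x\ge0$, and $\|Z_n\|_{L^k}=O(\sigma\sqrt{kn})$.
\item If $\bar X_t\le-\alpha<0$ up to a stopping time $\tau$, then for $h>0$ the partial sums of $X_t$ reach $h$ by time $\tau$ with probability at most $e^{-2\alpha h/\sigma^2}$.
\end{enumerate}
\end{lemma}

Part (b) is Ville's inequality for the stopped supermartingale $\exp(2\alpha\sigma^{-2}\sum_tX_t)$.

\begin{lemma}\label{lem:nets}
A ball of radius $B$ in an $N$-dimensional normed space has a $\delta$-net of size at most $(1+2B/\delta)^N$. For $\delta\le1$, the $B$-Lipschitz functions $[-B^2,B^2]\to\cP_i$ have a $\delta$-net of size $e^{C/\delta}$ in the supremum norm.
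\end{lemma}

\section{Omitted Proofs from Section~\ref{sec:contract}}\label{app:contract}

In this appendix, constants may depend on $B$ and $L$. Put $\lambda_0=\mu/K$ and fix an integer $k\ge2$ with $L^k\le\lambda_0/2$. Let $e^s=q^s-p^*$. Let $Z_i^s$ be the sum of the centered statistics of seller $i$ in episode $s$, with zero increments after she stops. By Lemmas~\ref{lem:probe} and~\ref{lem:mart}(a), the variable
\[
W_i^s=2Kr_s+|Z_i^s|/n_s\quad\text{satisfies}\quad\|W_i^s\|_{L^k}\le Cr_s .
\]
If she does not stop, then $|S/n_s-m_i(q^s)|\le W_i^s$.

\begin{lemma}\label{lem:conv}
If $\eps\le\eps_0$, then $E_s:=\max_i\|e_i^s\|_{L^k}\le Cr_s$ for all $s$.
\end{lemma}

\begin{proof}
Write $q=q^s$, $r=r_s$, $m=m_i(q)$ and $\bar q_i=\Proj_{\cP_i}(q_i+m/K)$.

We first show that $\|q_i^{s+1}-\bar q_i\|_{L^k}\le Cr$. Condition on the past. If seller $i$ does not stop, the difference is at most $W_i^s/K$. If she stops at $q_i=b_i$, it is at most $\max\{-m,0\}/K$. This is at most $4r$ unless $m<-4Kr$. In that case every probe has mean at most $m/2$, so by Lemma~\ref{lem:mart}(b) she stops with probability at most $e^{-|m|/(\nu^2r)}$. The contribution to the $k$th moment is at most $|m|^ke^{-|m|/(\nu^2r)}\le(Cr)^k$. Stopping at $a_i$ is symmetric.

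Next, $\bar q_i=(1-\lambda)q_i+\lambda\Gamma_i(q)$ for some $\lambda\in[\lambda_0,1]$ that depends on $q$. The lower bound on $\lambda$ is Proposition~\ref{prop:br}(c). If $\Gamma_i(q)$ is interior, the marginal revenue vanishes there, so $|m|\le K|\Gamma_i(q)-q_i|$ and the step does not overshoot. If $\Gamma_i(q)$ is an endpoint, the projection prevents overshooting.

By Assumption~\ref{as:contract}, $|\Gamma_i(q)-p_i^*|\le LA_i$, where $A_i$ is a fixed convex combination of the $|e_j^s|$. Convexity gives
\[
|\bar q_i-p_i^*|^k\le(1-\lambda)|e_i^s|^k+\lambda L^kA_i^k\le(1-\lambda_0)|e_i^s|^k+\tfrac{\lambda_0}2A_i^k .
\]
Since $\E A_i^k\le E_s^k$, we obtain $E_{s+1}\le\rho E_s+Cr_s$ with $\rho=(1-\lambda_0/2)^{1/k}<1$. Define $\eps_0$ by $e^{-\eps_0}=(1+\rho)/2$. Then $r_{s+1}\ge\frac{1+\rho}2r_s$, and the lemma follows by induction.
\end{proof}

The next lemma controls the first-order cost of a binding constraint.

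\begin{lemma}\label{lem:boundary}
Let $G=|m_i(p^*)|$, and let $\tau$ be the number of probes by seller $i$ in episode $s$. If $\eps\le\eps_0$, then $G\,\E|e_i^s|\le Cr_s^2$ and $G\,\E\tau\le Cr_s^{-3}$.
\end{lemma}

\begin{proof}
Both claims are trivial if $s=1$ or $G=0$. Otherwise $p_i^*$ is an endpoint. By symmetry, assume $p_i^*=b_i$ and $m_i(p^*)=G$. Let
\[
Y=2|e_i^{s-1}|+D_i(q^{s-1},p^*)+W_i^{s-1}/K .
\]
Lemma~\ref{lem:conv} gives $\|Y\|_{L^2}\le Cr_s$. We claim that $|e_i^s|\le(Y-G/K)_+$. If she did not stop in episode $s-1$, this follows from the update rule and Proposition~\ref{prop:br}(b). If she stopped at $b_i$, then $e_i^s=0$. If she stopped at $a_i$, then $|e_i^s|=|e_i^{s-1}|\ge1/B\ge G/K$, because $G\le2B^2$. This proves the claim. Consequently,
\[
G\,\E|e_i^s|\le K\,\E Y^2\le Cr_s^2,\qquad G\,\PP(e_i^s\ne0)\le K\,\E Y\le Cr_s .
\]

For the bound on $\tau$, write $r=r_s$. We may assume $G>8Kr$, since $\tau\le n_s$. The event $\{e_i^s=0,\ KD_i(q^s,p^*)\le G/2\}$ is determined before the episode. By the last display and Markov's inequality, it fails with probability at most $Cr/G$. Failure thus contributes at most $Crn_s\le Cr^{-3}$ to $G\,\E\tau$.

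On this event, every probe has mean at least $G/4$. For $t\ge8r^{-3}/G$, the event $\tau>t$ forces the first $t$ centered statistics to sum to at most $-Gt/8$. By Lemma~\ref{lem:mart}(a), this has probability at most $\exp(-G^2r^2t/(128\nu^2))$. The conditional mean of $\tau$ is therefore at most $C(1+r^{-3}/G+(Gr)^{-2})\le Cr^{-3}/G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Fix $p$ and put $D=D_i(p,p^*)$. Both $p_i$ and $\Gamma_i(p)$ are within $CD$ of $p_i^*$. Integrating the marginal revenue between them gives
\[
\ell_i(p)\le m_i(p^*)(\Gamma_i(p)-p_i)+CD^2\le G|p_i-p_i^*|+CD^2 ,
\]
where we used the optimality condition $m_i(p^*)(\Gamma_i(p)-p_i^*)\le0$.

In episode $s$ we have $\|p_t-q^s\|_\infty\le2r_s$, so Lemma~\ref{lem:conv} gives $\E D_i(p_t,p^*)^2\le Cr_s^2$. Also $p_{i,t}=q_i^s$ whenever seller $i$ is not probing. By Lemma~\ref{lem:boundary}, her expected loss in the episode is at most
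\[
n_sG\,\E|e_i^s|+2r_sG\,\E\tau+Cn_sr_s^2\le Cr_s^{-2}.
\]
If round $T$ lies in episode $s'$, then $s'=1$ or $n_{s'-1}\le T$, so $r_{s'}^{-4}\le CT$. Summing the geometric series gives $R_i(T)\le Cr_{s'}^{-2}/\eps\le C\sqrt T/\eps$. Finally, a round $t$ in episode $s$ satisfies $t\le Cr_s^{-4}/\eps$. Hence $\E(p_{i,t}-p_i^*)^2\le Cr_s^2\le C(\eps t)^{-1/2}$.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Extend $g_i$ to a $B$-Lipschitz map $[-B^2,B^2]\to\cP_i$. Let $\mathcal G_i$ consist of the maps $p\mapsto g(\gamma\cdot p)$, where $g$ ranges over an $(r/2)$-net of such functions and $\gamma$ over an $r/(2B^2)$-net of the $\ell_1$ ball of radius $B$. Since $\|p\|_\infty\le B$, the two approximation errors add up to at most $r$. Lemma~\ref{lem:nets} bounds the size.
\end{proof}

\begin{lemma}\label{lem:episode}
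Suppose the sellers run the test of Algorithm 2, with $q$ chosen from the past in any way at the start of each episode. With probability at least $1-1/T$, the following hold in every episode.
\begin{enumerate}[label=(\alph*)]
\item If seller $i$ objects upward, then $\Gamma_i(q)\ge q_i+2r$. If she objects downward, then $\Gamma_i(q)\le q_i-2r$.
\item If the episode has $n$ rounds, each seller's total loss in it is at most $C(nr^2+\iota/r^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set a seller's centered statistic to zero in rounds where she does not probe. Apply Lemma~\ref{lem:mart}(a) to each seller and each window of consecutive rounds. With probability at least $1-2NT^2e^{-\iota}=1-1/T$, every window of every length $n$ has centered sum at most $(\nu/r)\sqrt{2n\iota}$ in absolute value. We work on this event.

Call a round \emph{ordinary} if nobody objects in it. This property is determined before the round, and it implies $\|p_t-q\|_\infty\le2r$. By Lemma~\ref{lem:probe}, after $n$ probes in ordinary rounds,
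\begin{equation}\label{eq:conc}
|S-nm_i(q)|\le2Krn+(\nu/r)\sqrt{2n\iota}.
\end{equation}

Suppose seller $i$ stops with $S>0$; the other case is symmetric. By~\eqref{eq:test} and~\eqref{eq:conc}, $m_i(q)>2Kr$. So $m_i(p)>0$ whenever $\|p-q\|_\infty\le2r$. If $b_i>q_i+2r$, apply Proposition~\ref{prop:br}(c) at $(q_i+2r,q_{-i})$ to get $\Gamma_i(q)\ge q_i+2r$. This proves (a). If $b_i\le q_i+2r$, the same proposition shows that $b_i$ is her exact best response in all remaining ordinary rounds. She loses nothing in those rounds.

For (b), let $\tau$ be the number of ordinary rounds in which she probes. If $\tau\ge2$, then~\eqref{eq:test} failed after $\tau-1$ probes, so~\eqref{eq:conc} gives
\[
|m_i(q)|\le6Kr+(2\nu/r)\sqrt{2\iota/(\tau-1)} .
\]
By Proposition~\ref{prop:br}(b) and (d), these rounds cost at most $\tau B^4(|m_i(q)|+2Kr)^2\le C(\tau r^2+\iota/r^2)$. The case $\tau=1$ and the round of the objection each cost at most $B^2$.
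\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
If $r=1/(2B)$, the bound follows from $R_i(T)\le B^2T$. Otherwise, work on the event of Lemma~\ref{lem:episode}. Its complement contributes at most $B^2$ to the regret.

Let $f_j^*\in\mathcal G_j$ be within $r$ of $\Gamma_j$. If seller $j$ objects upward, then $f_j^*(q)\ge q_j+r$, so $f_j^*$ is not deleted. The same holds for a downward objection. Since $q_j=\widehat\Gamma_j(q)$ is a median, the objection removes at least half of $\mathcal V_j$. The number of episodes is therefore at most
\[
1+\sum_j\log_2|\mathcal G_j|\le C(N/r+N^2\iota).
\]
Lemma~\ref{lem:episode}(b) now gives $R_i(T)\le C(r^2T+N\iota/r^3+N^2\iota^2/r^2)$. Substituting $r$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subst}]
By Proposition~\ref{prop:br}(a), $\Gamma$ is monotone. On the event of Lemma~\ref{lem:episode}, we claim that $\Gamma(q)\ge q$ in every episode. This holds initially. While it holds, part (a) of that lemma rules out downward objections. After an upward objection, the new profile $q'$ satisfies $q\le q'\le\Gamma(q)\le\Gamma(q')$. Thus there are at most $1+NB/(2r)$ episodes, and $R_i(T)\le C(r^2T+N\iota/r^3)$. Substitute $r$, using the trivial bound if $r=1/(2B)$.
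\end{proof}

\section{Omitted Proofs from Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}}
Let $r=T^{-1/4}$, all weights be zero, and $\cP_1=[1/2,3/2]$. Consider two markets that differ only in the first seller's link,
\[
\psi_\pm(u)=2+u\pm\tfrac{r^2}4\sin\tfrac{u+1}r,\qquad u\in[-3/2,-1/2].
\]
Both links are log-concave, since $\psi\psi''\le7/16<9/16\le(\psi')^2$. The marginal revenue at price $1$ is $\mp r/4$. So the two optimal prices lie on opposite sides of $1$, each at distance at least $r/(4K)$. The KL divergence between the two laws of the history is at most $Tr^4/8=1/8$, so their total variation distance is at most $1/4$. Averaged over the two markets, each $p_{1,t}$ is then at distance at least $r/(4K)$ from the optimum with probability at least $3/8$. Together with Proposition~\ref{prop:br}(d), this gives both claims.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
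All constants in this subsection are absolute. Let $M=2^d$ be large and $\Lambda=2d^2$. The de Bruijn graph has vertices $0,\dots,M-1$ and edges $e=0,\dots,2M-1$, with
\[
\tail(e)=\lfloor e/2\rfloor,\qquad\head(e)=e\bmod M .
\]
A \emph{table} $\omega$ assigns to each edge an integer in $[0,\Lambda]$, which we view as a flow. We turn a table into a vector field, the field into a circuit, and the circuit into a market. We then choose the table at random.

\paragraph{The vector field.}
Let $I=[-\frac12,M-\frac12]$. Divide $I^2$ into closed unit \emph{cells} centered at the integer points $(k,l)$. Route the flow on each edge $e$ horizontally from $(\tail(e),\tail(e))$ to $(\head(e),\tail(e))$, and then vertically to $(\head(e),\head(e))$. In addition, let half a unit enter cell $(0,0)$ through each of its two outer sides. The net flows into cell $(k,l)$ from the west and from the south are
\begin{align}
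H(k,l)&=\sum_{e\in\{2l,\,2l+1\}}\omega(e)\big(\1\{l<k\}-\1\{\head(e)<k\}\big)+\tfrac12\1\{k=l=0\},\label{eq:H}\\
V(k,l)&=\sum_{e\in\{k,\,k+M\}}\omega(e)\big(\1\{\tail(e)<l\}-\1\{k<l\}\big)+\tfrac12\1\{k=l=0\}.\label{eq:V}
\end{align}
These formulas also give $H(M,l)=V(k,M)=0$. Define the integer
\[
\dv(k,l)=H(k,l)+V(k,l)-H(k+1,l)-V(k,l+1),
\]
and call a cell \emph{balanced} if it vanishes. If $\omega$ counts the edges of a walk from $0$ to $w$, then every cell other than $(w,w)$ is balanced.

Identify $\R^2$ with $\mathbb C$. Write $\mathbf e(z)=\exp(2\pi\mathrm iz)$ and $\clip=\Proj_{[0,1]}$. For a cell $(k,l)$ and any point $(x,y)$, put $s=\clip(2(x-k)+\frac12)$ and $t=\clip(2(y-l)+\frac12)$, and define
\begin{align*}
\vartheta&=V(k,l+1)\,s+H(k+1,l)\,s(1-t)+H(k,l)(1-s)(1-t),\\
\Phi_{k,l}(x,y)&=-(1+\mathrm i)\,\mathbf e(\vartheta)\,\big[t+(1-t)\,\mathbf e(s\dv(k,l))\big].
\end{align*}
The field thus makes one full turn across each unit of flow. Direct substitution shows that $-\Phi_{k,l}/(1+\mathrm i)$ equals
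\begin{equation}\label{eq:sides}
\begin{aligned}
&\mathbf e\big(H(k,l)(1-t)\big)&&\text{if }s=0,&\qquad&\mathbf e\big(H(k+1,l)(1-t)\big)&&\text{if }s=1,\\
&\mathbf e\big(H(k,l)+V(k,l)s\big)&&\text{if }t=0,&&\mathbf e\big(V(k,l+1)s\big)&&\text{if }t=1.
\end{aligned}
\end{equation}
Since $H(k,l)$ is an integer except at $(0,0)$, we get
\begin{equation}\label{eq:overlap}
\Phi_{k,l}=\Phi_{k+1,l}\ \text{ for }x-k\in[\tfrac14,\tfrac34],\qquad
\Phi_{k,l}=\Phi_{k,l+1}\ \text{ for }y-l\in[\tfrac14,\tfrac34].
\end{equation}
So there is a continuous field $F$ on $I^2$ that equals $\Phi_{k,l}$ on cell $(k,l)$.

\begin{lemma}\label{lem:field}
If $\zeta$ lies in a balanced cell and $0<\beta\le1/8$, then $\|\zeta-\Proj_{I^2}(\zeta+\beta F(\zeta))\|_\infty\ge\beta$.
\end{lemma}

\begin{proof}
In a balanced cell, $|F|=\sqrt2$. So some coordinate of $F$ has absolute value at least $1$, and $\beta|F|<1/4$. Say that $\zeta$ is \emph{near} a side of $I^2$ if it is within $1/4$ of it. If $\zeta$ is near no side, the projection has no effect and we are done. Otherwise we use~\eqref{eq:sides}.

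Near the east or north side, $F=-(1+\mathrm i)$, and the step moves away from that side by $\beta$. Suppose $\zeta$ is near neither of these. Near the west side only, $\arg F\in[-3\pi/4,\pi/4]$, so $\operatorname{Im}F\le-1$ or $\operatorname{Re}F\ge1$. Near the south side only, $\arg F\in[\pi/4,5\pi/4]$, so $\operatorname{Im}F\ge1$ or $\operatorname{Re}F\le-1$. Near both, $F=1+\mathrm i$. In each case the projection does not obstruct the indicated move.
\end{proof}

\paragraph{The circuit.}
A \emph{circuit} has inputs $v_1=x$ and $v_2=y$, and gates
\[
v_j=h_j\Big(\sum_{j'<j}\alpha_{jj'}v_{j'}\Big),\qquad j=3,\dots,J,
\]
where $h_j:\R\to\R$. An \emph{interpolant} of $\omega$ is a $20\Lambda$-Lipschitz function $h$ with $|h|\le5\Lambda$ and $h(e)=\omega(e)$ for every edge $e$. A \emph{table gate} has $h_j(t)=h(t+e_0)$ for an interpolant $h$ and a shift $e_0\in\{0,1,M\}$.

\begin{lemma}\label{lem:circuit}
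There is a circuit with $v_{J-1}+\mathrm iv_J=F(x,y)$ on $I^2$, for every table and every choice of interpolants in its table gates. Its size $J$ and its coefficients $\alpha_{jj'}$ are absolute constants. Only the table gates depend on $\omega$. Every $h_j$ is bounded by $A$ and is $A$-Lipschitz, where $A=\Lambda^C$.
\end{lemma}

\begin{proof}
For a parity $b\in\{0,1\}$, let $\varsigma_b$ be the $2$-periodic function that equals $x-k$ when $|x-k|\le3/4$ for an integer $k\equiv b \pmod 2$, and is linear in between. Let $\chi_b(x)=\clip(\frac32-2\delta)$, where $\delta$ is the distance from $\Proj_{[0,M-1]}(x)$ to the nearest integer of parity $b$. These functions are bounded by $1$ and are $3$-Lipschitz, and $\chi_0+\chi_1=1$. If $x\in I$ and $\chi_b(x)>0$, then $x-\varsigma_b(x)$ is an integer in $[0,M-1]$ within $3/4$ of $x$. By~\eqref{eq:overlap},
\[
F(x,y)=\sum_{b,b'\in\{0,1\}}\chi_b(x)\chi_{b'}(y)\,\Phi_{k,l}(x,y),\qquad k=x-\varsigma_b(x),\quad l=y-\varsigma_{b'}(y),
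\]
where terms of weight zero may be given any value.

In each term, $k$ and $l$ are linear forms in inputs and gates. The entries of $\omega$ in~\eqref{eq:H} and~\eqref{eq:V} are table gates applied to $2l$ or $k$. For integers in the relevant ranges,
\begin{gather*}
\1\{l<k\}=\clip(k-l),\qquad\1\{\tail(e)<l\}=\clip(2l-e),\qquad\1\{k=l=0\}=\clip(1-k-l),\\
\1\{\head(e)<k\}=\clip(k-e)+\clip(k+M-e)-\clip(M-e).
\end{gather*}
Additive constants are absorbed into the gates. All gates used so far are bounded by $5\Lambda$, whether or not $k$ and $l$ are integers.

The rest of the formula consists of a fixed number of sums, products, sines and cosines of these bounded quantities. Compute products by $uv=\frac14((u+v)^2-(u-v)^2)$. All arguments are bounded by $\Lambda^{O(1)}$, so the squares can be truncated to bounded Lipschitz gates without changing their values. The two output gates are projections onto $[-2,2]$.
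\end{proof}

\paragraph{The market.}
We now assign one seller to each gate, and use four more sellers to hold and update the point $(x,y)$.

\begin{lemma}\label{lem:market}
There are absolute constants $N_0,B_0$ such that each table $\omega$ defines a market with $N_0$ sellers and log-concave links, satisfying Assumption~\ref{as:bounded} with $B=B_0$. Only the links depend on $\omega$. There is also a map $p\mapsto(x,y)\in I^2$, independent of $\omega$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $(x,y)$ lies in a balanced cell, then $\sum_i\ell_i(p)\ge M^{-2}\Lambda^{-C}$.
\item The mean demand of seller $i$ at $p$ depends on at most one entry of $\omega$, whose position is determined by $(i,p)$. Changing that entry changes the mean by at most $CM^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Weights.} Let $N_0=J+2$ and $\bar p_i=p_i-1$. Let $\kappa>0$ be a small absolute constant, and set
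\[
\theta=A^{-2J-5},\qquad\sigma_1=\sigma_2=\kappa/M,\qquad\sigma_j=\theta\sigma_{j-1}\quad(3\le j\le J).
\]
We define linear forms $z_i$ and $\hat v_j$ in $\bar p$. Put $\hat v_1=x=\bar p_1/\sigma_1$ and $\hat v_2=y=\bar p_2/\sigma_2$. For $3\le j\le J$, put
\[
z_j=2\sigma_{j-1}\sum_{j'<j}\alpha_{jj'}\hat v_{j'},\qquad\hat v_j=\frac{2\bar p_j-z_j}{\sigma_j}.
\]
The remaining forms are
\[
z_{J+1}=2(\bar p_1+\sigma_J\hat v_{J-1}),\quad z_{J+2}=2(\bar p_2+\sigma_J\hat v_J),\quad z_1=2\bar p_{J+1},\quad z_2=2\bar p_{J+2}.
\]
Define $\gamma_i$ by $z_i=\gamma_i\cdot\bar p$. Then $\gamma_{ii}=0$, and for $i\ge3$ the form $z_i$ involves only earlier sellers. The scales $\sigma_j$ are nonincreasing, so induction gives $\|\gamma_i\|_1\le C_0$ for a constant $C_0\ge2$ independent of $\kappa$ and $M$.

Let $\cP_1=\cP_2=1+\sigma_1I$. For $i\ge3$, let $\cP_i=[1-\kappa_i,1+\kappa_i]$ with $\kappa_i=C_0^i\kappa$, so that $|z_i|\le\kappa_i$ on $\cP$. Choose $\kappa$ so that $3\kappa_{J+2}=1/4$. Then $u_i:=z_i-\bar p_i$ lies in $[-1/4,1/4]$ for all $i$. It differs from the index $\gamma_i\cdot p-p_i$ by a constant, so we may specify the links as functions of $u_i$.

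\emph{Links.} Let $f_j(u)=\sigma_jh_j(u/\sigma_{j-1})$ for $3\le j\le J$, and let $f_i=0$ for the other four sellers. For large $M$, we have $|f_i|\le\kappa$ and $\mathrm{Lip}(f_i)\le\theta A\le1/2$. Set
\[
\psi_i(u)=\frac34\exp\int_{-1/4}^u\frac{dt}{1+t+f_i(t)},\qquad|u|\le\tfrac14 .
\]
Then $\psi_i/\psi_i'=1+u+f_i(u)$ is increasing and Lipschitz, with values in $[1/2,3/2]$. So $\psi_i$ is log-concave, and Assumption~\ref{as:bounded} holds with an absolute constant. The marginal revenue is
\[
m_i(p)=\psi_i'(u_i)\,\rho_i,\qquad\rho_i:=z_i-2\bar p_i+f_i(z_i-\bar p_i).
\]
For $i\ge3$, $\rho_i$ is decreasing and $3$-Lipschitz in $p_i$, and it changes sign on $\cP_i$. It therefore vanishes at the best response, and $|\rho_i|\le3|p_i-\Gamma_i(p)|$.

\emph{Proof of (a).} Let $\Delta=\theta\sigma_J$, and suppose $\|p-\Gamma(p)\|_\infty\le\Delta$. For $3\le j\le J$, put $\hat t_j=\sum_{j'<j}\alpha_{jj'}\hat v_{j'}$. The definitions give
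\[
\hat v_j=h_j(\hat t_j-\theta\hat v_j/2)-\rho_j/\sigma_j .
\]
Since $|\rho_j|/\sigma_j\le3\theta$, we get $|\hat v_j|\le2A$, and then $|\hat v_j-h_j(\hat t_j)|\le4\theta A^2$. Let $v_j$ be the exact circuit values at $(x,y)$, and let $E_j=\max_{j'\le j}|\hat v_{j'}-v_{j'}|$. Then $E_2=0$ and $E_j\le4\theta A^2+CAE_{j-1}$. For large $M$ this gives $E_J\le\theta A^{2J+4}\le1/10$.

In centered prices, the best response of seller $J+1$ is $\bar p_1+\sigma_J\hat v_{J-1}$, and that of seller $1$ is $\Proj_{\sigma_1I}(\bar p_{J+1})$. With $\beta=\sigma_J/\sigma_1\le1/8$, it follows that
\[
\big|x-\Proj_I\big(x+\beta\operatorname{Re}F(x,y)\big)\big|\le\frac{2\Delta+\sigma_J/10}{\sigma_1}<\beta .
\]
The same holds for $y$ and $\operatorname{Im}F$. By Lemma~\ref{lem:field}, $(x,y)$ lies in no balanced cell.

Thus in a balanced cell some seller is more than $\Delta=\kappa\theta^{J-1}/M$ from her best response. By Proposition~\ref{prop:br}(d), her loss is at least $\mu\Delta^2/2\ge M^{-2}\Lambda^{-C}$.

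\emph{Proof of (b).} We now choose the interpolants. Let $\Theta(t)=(1-4|t|)_+$. For a table gate $j$ with shift $e_0$, take
\[
h(t)=\sum_e\big[\omega(e)\,\Theta(t-e)-\omega'(e)\,\Theta(t-e-\tfrac12)\big],\qquad0\le\omega'(e)\le5\omega(e).
\]
This is an interpolant. The term $e$ contributes to $f_j$ only on the block $\sigma_{j-1}[e-e_0-\frac14,\,e-e_0+\frac34]$. These blocks have disjoint interiors and lie in $[-1/4,1/4]$. Moreover,
\[
\log\frac{\psi_j(u)}{1+u}=-\int_{-1/4}^u\frac{f_j(t)}{(1+t)(1+t+f_j(t))}\,dt .
\]
The denominator lies in $[3/8,15/8]$. So the integral over block $e$ is nonnegative when $\omega'(e)=0$, and nonpositive when $\omega'(e)=5\omega(e)$. By continuity, we can choose $\omega'(e)$, as a function of $j$, $e$ and $\omega(e)$, to make it zero.

With this choice, $\psi_j(u)=1+u$ outside the blocks. Inside block $e$, the value $\psi_j(u)$ depends only on $\omega(e)$, and $|\psi_j(u)-(1+u)|\le C\sigma_{j-1}\sigma_j\Lambda\le CM^{-2}$.
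\end{proof}

\paragraph{The random table.}
Write vertices as $d$-bit strings and edges as $(d+1)$-bit strings. The $d$ windows of length $d+1$ in the concatenation $vv'$ form a walk from $v$ to $v'$, which we call the \emph{route} of $(v,v')$. For a given edge and a given position, exactly $M/2$ ordered pairs have that edge in that position of their route. The \emph{flow} of a list of vertices counts, with multiplicity, the edges in the routes of its consecutive pairs.

Let $w=(w_0,\dots,w_{M-1})$ be a uniformly random ordering of the vertices with $w_0=0$. Let $\omega^w$ be its flow, and let $w_*=w_{M-1}$. Call $w$ \emph{good} if $\omega^w\le\Lambda$ on every edge.

\begin{lemma}\label{lem:good}
For large $M$, the ordering $w$ is good with probability at least $9/10$.
\end{lemma}

\begin{proof}
Fix an edge and a position. Split the pairs $(w_{j-1},w_j)$, $j\ge2$, by the parity of $j$. Each class consists of at most $M/2$ disjoint pairs. Any $d$ given pairs of one class all use the edge in that position with probability at most $(M/2)^d/(M-2d)^{2d}\le(2/M)^d$. So the class contains $d$ such pairs with probability at most $1/d!$. A union bound over edges, positions and classes gives failure probability at most $4d2^d/d!$, which tends to zero. Otherwise each edge is used at most $d(2(d-1)+1)\le\Lambda$ times.
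\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $N=N_0$, since we can add isolated sellers with fixed links. Fix a policy. Pick a uniformly random round, and let $\hat w$ be the column of a cell containing the point $(x,y)$ of that round, with ties broken in a fixed way. For any flow $\omega$, let $\PP_\omega$ be the law of the history and of $\hat w$ in the market with table $\min\{\omega,\Lambda\}$. If $w$ is good, Lemma~\ref{lem:market}(a) shows that in the market of $\omega^w$,
\begin{equation}\label{eq:reg}
\sum_iR_i(T)\ge TM^{-2}\Lambda^{-C}\,\PP_{\omega^w}(\hat w\ne w_*).
\end{equation}

Draw $n$ and $j$ uniformly from $\{1,\dots,M/4\}$, independently of each other and of $w$. We split $w$ into a main list and an extra list in two ways.
\begin{itemize}
\item \emph{Cut.} The extra list consists of the last $n$ vertices of $w$.
\item \emph{Splice.} The extra list is $(w_j,\dots,w_{j+n-1})$.
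\end{itemize}
In both cases the main list consists of the remaining vertices, in order. Let $\omega^{\rm cut}$ and $\omega^{\rm spl}$ be the sum of the flows of the two lists in the respective cases.

The pair of lists has the same distribution under both operations. However, $w_*$ ends the extra list after a cut and ends the main list after a splice. Since $\hat w$ cannot equal both ends,
\begin{equation}\label{eq:sym}
\E\,\PP_{\omega^{\rm cut}}(\hat w=w_*)+\E\,\PP_{\omega^{\rm spl}}(\hat w=w_*)\le1 .
\end{equation}

Now fix a good $w$ and an edge $e$. A cut removes one route, and a splice removes two. Each removed route equals any given route of $w$ with probability at most $4/M$, so it contains $e$ with probability at most $4\Lambda/M$. A splice also adds the route of $(w_{j-1},w_{j+n})$. This pair determines $(j,n)$, so the added route contains $e$ with probability at most $(dM/2)/(M/4)^2=8d/M$. Hence either operation changes the entry at $e$ with probability at most $16\Lambda/M$.

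Let $\tilde\omega$ be either modified flow. By the chain rule, $\mathrm{KL}(\PP_{\omega^w}\|\PP_{\tilde\omega})$ is half the expected sum, over rounds and sellers, of the squared differences of the mean demands. This expectation is taken under $\PP_{\omega^w}$, which does not depend on $(j,n)$. We may therefore average over $(j,n)$ first. Lemma~\ref{lem:market}(b) gives
\[
\E_{j,n}\,\mathrm{KL}(\PP_{\omega^w}\|\PP_{\tilde\omega})\le C_1T\Lambda M^{-5}.
\]
Let $M\ge2$ be the smallest power of two for which the right side is at most $1/50$. Then $M\to\infty$ with $T$, and $M\le C(T\log^2T)^{1/5}$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/10$. Combining this with~\eqref{eq:sym},
\[
\E\big[\1\{w\text{ is good}\}\,\PP_{\omega^w}(\hat w=w_*)\big]\le\tfrac12+\tfrac1{10}.
\]
By Lemma~\ref{lem:good}, some good $w$ therefore has $\PP_{\omega^w}(\hat w\ne w_*)\ge3/10$. For this market,~\eqref{eq:reg} gives
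\[
\max_iR_i(T)\ge\frac{3T}{10N_0M^2\Lambda^C}\ge\frac{T^{3/5}}{(\log T)^{C'}}
\]
for an absolute constant $C'$.
\end{proof}

\end{document}
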